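# Three Derivatives Make Federated Non-Linear Bandit Optimization as Easy as Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

A successful approach to federated non-linear bandit optimization explores uniformly, fits one shared parameter, and then treats the model as linear around it. Its guarantees use two bounded derivatives in the parameter, and they grow much faster with the parameter dimension $d$ than those of linear bandits. We ask whether further derivatives remove this loss. For well-conditioned classes of smoothness $s\ge2$, with $N$ clients, $T$ rounds and $n=NT\gtrsim d^4$, we prove that the minimax regret is
$$\tilde\Theta\Big(d\sqrt n+d^{\frac{2s+1}{s+2}}\,n^{\frac2{s+2}}\Big).$$
Two derivatives therefore cost $d^{5/4}\sqrt n$, while three give the linear rate $d\sqrt n$. The best previous bound for this setting was $\tilde O(d^3\sqrt n)$. Our algorithm, Fed-GO-DE, has communication cost polylogarithmic in $T$. It rests on a nearly unbiased estimate of the linearization error, obtained by inverting a power series. The matching lower bound hides the best action in a coset code.

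## 1 Introduction

In federated bandit optimization, $N$ clients maximize a common unknown function from noisy evaluations while sending few messages to a server. For linear objectives with $d$ parameters, they can achieve the centralized regret $\tilde O(d\sqrt n)$ over $n=NT$ evaluations (Wang et al., 2020). Li, Liu and Wang (2023) extended this line of work to generic parametric models $f_x(w)$. Their algorithm, Fed-GO-UCB, obtains an estimate $\hat w_0$ from uniform exploration and computes all later statistics from the tangent model at $\hat w_0$. Since every client uses the same *anchor* $\hat w_0$, the server can add these statistics.

The tangent model is misspecified by its Taylor remainder, which the existing analysis controls through a bound on the Hessian. Most models with a bounded Hessian have many more bounded derivatives. This suggests a question:

> *Does smoothness in the parameter beyond the Hessian reduce regret? How much of it makes a non-linear model as easy as a linear one?*

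There are two obstacles. First, an anchor at distance $r$ from the truth leaves a remainder of order $r^2$ however smooth the model is, and linear bandit algorithms can amplify misspecification by $\sqrt d$ (Lattimore, Szepesvári and Weisz, 2020). Second, using second derivatives as additional features raises the dimension from $d$ to $d^2$.

We propose Federated Global Optimization with Debiased Elimination (Fed-GO-DE). It keeps one anchor and $d$ features, and it subtracts an estimate of the remainder computed from fresh uniform samples. The table gives the resulting rates for *well-conditioned* classes. These have derivative bounds of order one and a strong convexity parameter $\mu$ of its largest possible order, $1/d$.

| Method | Smoothness | Regret for $n\gtrsim d^4$ |
|---|---|---|
| Fed-GO-UCB (Li et al., 2023) | $s\ge2$ | $\tilde O(d^5\sqrt n+Nd^6)$ |
| GO-UCB, centralized (Liu and Wang, 2023) | $s\ge2$ | $\tilde O(d^3\sqrt n)$ |
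| This paper | $s=2$ | $\tilde\Theta(d^{5/4}\sqrt n)$ |
| This paper | $2<s<3$ | $\tilde\Theta(d\sqrt n+d^{(2s+1)/(s+2)}n^{2/(s+2)})$ |
| This paper | $s\ge3$ | $\tilde\Theta(d\sqrt n)$ |

**Technical novelties.** Our correction does not improve the worst-case remainder, which stays of order $r^2$. However, only the error *at the sampled points* is amplified. We fix these points first and draw the correction afterwards, which reduces the error there to $r^2/\sqrt d+r^s$. Such a correction normally requires nearly unbiased parameter estimates, and non-linear least squares does not supply them. We use an exactly unbiased estimate of a non-linear image of the parameter, invert that image as a power series, and put an independent estimate in each argument of each term.

**Contributions.**

1. We bound the regret of Fed-GO-DE for every $s\ge2$ and every $\mu$, with communication linear in $N$ and polylogarithmic in $T$ (Theorem 1).
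2. We prove a lower bound for every $s\ge2$ that also applies to centralized learners (Theorem 2).
3. The bounds match in two regimes (Corollary 3). In particular, with three derivatives, $d^4$ is the horizon from which the linear rate is attainable.

## 2 Related Work

**Global optimization with parametric models.** Liu and Wang (2023) introduced the setting and proved regret $\tilde O(d^2\sqrt n/\mu)$. Li et al. (2023) obtained a federated bound with leading term $\tilde O(d^3\sqrt n/\mu^2)$ and communication growing as $N^{1.5}\sqrt T$. For ridge functions, Rajaraman et al. (2023) separate a burn-in period from a later linear-type regime. Akhavan, Pontil and Tsybakov (2020) exploit higher smoothness in the *action*, and Rajaraman and Han (2026) show that objectives convex in the action can be harder than linear ones. Our derivatives are taken in the parameter.

**Misspecified and distributed linear bandits.** Du et al. (2020) and Lattimore et al. (2020) established the $\sqrt d$ amplification using nearly orthogonal features. We use the same features in our lower bound. Our Phase II is the elimination algorithm of Lattimore et al. (2020), distributed in the manner of Wang et al. (2020). For $s=2$, our regret upper bound essentially follows from a warm start and their analysis. The improvement for $s>2$ requires the correction.

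**Estimation of smooth functionals.** Removing bias by evaluating Taylor terms at independent estimates is a classical idea, as is proving lower bounds with bumps on a packing. See Nemirovski (2000), Robins et al. (2008), Koltchinskii and Zhilova (2021), and especially Koltchinskii and Li (2023). Hiding a message in a coset of a linear code is due to Ozarow and Wyner (1984). To our knowledge, these tools have not been used to determine the effect of parameter smoothness on regret.

## 3 Preliminaries

The $N$ clients act in a fixed cyclic order for $T$ rounds, giving $n=NT$ steps. At step $t$ the active client chooses $x_t$ in a compact, possibly finite, set $\mathcal X\subset\mathbb R^{d_x}$ and observes
$$y_t=f_{x_t}(w^*)+\eta_t .$$
The noise $\eta_t$ is centered, $1$-sub-Gaussian and independent of the past. Clients may exchange messages with the server after any step. The regret is
$$R_n=\sum_{t=1}^n\Big(\max_xf_x(w^*)-f_{x_t}(w^*)\Big),$$
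and the communication cost $C_n$ counts the real numbers transmitted.

Let $\mathcal U$ be the uniform distribution on $\mathcal X$, or any other known exploration distribution, and let $\|\cdot\|_{\mathcal U}$ be the $L^2(\mathcal U)$ norm. All derivatives are in $w$. The norm of a multilinear map is its supremum over Euclidean unit vectors. The class and the constants below are known to the learner.

**Assumption 1 (Realizability).** The parameter $w^*$ lies in a compact convex set $\mathcal W\subset\mathbb R^d$ with non-empty interior and diameter at most $D$, where $D\ge1$.

**Assumption 2 (Smoothness of order $s$).** Let $s\ge2$, $p=\lfloor s\rfloor$ and $1\le G\le\sqrt d$. The function $f_x(w)$ and its first $p$ derivatives are jointly continuous, and for all $x,w,w'$,
$$|f_x(w)|\le1,\qquad\|\nabla f_x(w)\|\le G,\qquad\|\nabla^jf_x(w)\|\le1\quad(2\le j\le p),$$
$$\|\nabla^pf_x(w)-\nabla^pf_x(w')\|\le2\|w-w'\|^{s-p}.$$

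**Assumption 3 (Growth of the exploration loss).** For all $w,w'\in\mathcal W$,
$$\|f_\cdot(w)-f_\cdot(w')\|_{\mathcal U}^2\ge\mu\min\{\|w-w'\|^2,1\}.$$

For integer $s$, the last inequality of Assumption 2 follows from the others. Thus $s=2$ is the smoothness assumption of Li et al. (2023) with normalized constants. Their $(\tau,\gamma)$-growth condition, imposed at every candidate $w^*$, implies Assumption 3 with constant $\min\{\mu,\tau\}/2$. We do not need self-concordance or dissipativity.

Letting $w'\to w$ at interior points and using continuity gives
$$\Sigma_w:=\mathbb E_{x\sim\mathcal U}\big[\nabla f_x(w)\nabla f_x(w)^\top\big]\succeq\mu I\qquad(w\in\mathcal W).\tag{1}$$
Taking traces shows $\mu\le G^2/d\le1$.

One more constant will control an additive start-up cost. A number $\Lambda\ge1$ is a *curvature bound* if, for all unit vectors $v_i$, all $w,w'$ and $2\le j\le p$,
$$\|\nabla^jf_\cdot(w)[v_1,\dots,v_j]\|_{\mathcal U}\le\Lambda\sqrt\mu,$$
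$$\|(\nabla^pf_\cdot(w)-\nabla^pf_\cdot(w'))[v_1,\dots,v_p]\|_{\mathcal U}\le2\Lambda\sqrt\mu\,\|w-w'\|^{s-p}.$$
This is not an additional assumption, since $\Lambda=\mu^{-1/2}$ is always valid.

## 4 Methodology

### 4.1 Fed-GO-DE Algorithm

Let $C_0$ be a large absolute constant and $\iota=\log(2ndD)$. Set
$$r_0=\frac1{36\Lambda},\qquad r=\min\Big\{r_0,\ \Big(\frac d{\mu n}\Big)^{1/4},\ \Big(\frac{\sqrt d}{\mu n}\Big)^{1/(s+2)}\Big\},\qquad\omega=300\,(r^2+\sqrt d\,r^s),$$
$$M_0=\Big\lceil\frac{C_0d\iota}{\mu r_0^2}\Big\rceil,\qquad M=\Big\lceil\frac{C_0d\iota}{\mu r^2}\Big\rceil,\qquad J=2+\lceil\log_2d\rceil,\qquad m_\ell=C_0d^2\iota\,4^\ell .$$

**Score batches.** In a *score batch at* $a\in\mathcal W$, the clients make $M$ fresh evaluations at points drawn from $\mathcal U$, and the server forms
$$z=\Sigma_a^{-1}\,\frac1M\sum_t\nabla f_{x_t}(a)\,\big(y_t-f_{x_t}(a)\big).$$
Each client uploads only its part of the sum. Define
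$$\Pi_ah=\Sigma_a^{-1}\,\mathbb E_{\mathcal U}[\nabla f_x(a)h(x)].$$
The mean of $z$ is $\bar z=\Pi_a\big(f_\cdot(w^*)-f_\cdot(a)\big)$.

**The correction.** Once the anchor $\hat w_0$ is fixed, write
$$g_x=\nabla f_x(\hat w_0),\qquad P_{x,j}=\frac{\nabla^jf_x(\hat w_0)}{j!},\qquad Q_j[v_1,\dots,v_j]=\Pi_{\hat w_0}\big(P_{\cdot,j}[v_1,\dots,v_j]\big).$$
Let $S_1$ be the identity. For $k\ge2$, define the $k$-linear maps
$$S_k=-\sum_{j=2}^p\ \sum_{k_1+\dots+k_j=k}Q_j[S_{k_1},\dots,S_{k_j}],\qquad B_{x,k}=\sum_{j=2}^p\ \sum_{k_1+\dots+k_j=k}P_{x,j}[S_{k_1},\dots,S_{k_j}].\tag{2}$$
Here all $k_i\ge1$. The map $S_{k_1}$ takes the first $k_1$ arguments, $S_{k_2}$ takes the next $k_2$, and so on. Given $J$ score batches $z_1,\dots,z_J$ at $\hat w_0$, the correction is
$$\hat P(x)=\sum_{k=2}^JB_{x,k}[z_1,\dots,z_k].\tag{3}$$
Its first term is $\frac12z_1^\top\nabla^2f_x(\hat w_0)z_2$. The later terms account for higher derivatives and for the difference between $\bar z$ and $w^*-\hat w_0$.

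> **Algorithm 1: Fed-GO-DE** (halt after $n$ evaluations)
>
> **Phase I (Uniform exploration)**
> 1. The clients upload $M_0$ samples drawn from $\mathcal U$. The server computes a least squares fit $a$ over a minimal $1/(nd)$-net contained in $\mathcal W$.
> 2. Repeat $\lceil\log_2(r_0/r)\rceil$ times: draw a score batch $z$ at $a$, and replace $a$ by the projection of $a+z$ onto $\mathcal W$.
> 3. Set $\hat w_0=a$ and $\mathcal X_1=\mathcal X$.
>
> **Phase II (Debiased elimination).** For $\ell=1,2,\dots$:
> 1. The server computes a G-optimal design $\pi_\ell$ for $\{g_x:x\in\mathcal X_\ell\}$ (Lemma B.1).
> 2. The clients draw $J$ new score batches at $\hat w_0$, and the server forms $\hat P$ by (3).
> 3. The clients jointly evaluate each $x\in\operatorname{supp}\pi_\ell$ exactly $\lceil m_\ell\pi_\ell(x)\rceil$ times and upload the sums of their observations.
> 4. Summing over the evaluations of step 3, the server sets $V=\sum_tg_{x_t}g_{x_t}^\top$ and
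> $$\hat f_\ell(x)=f_x(\hat w_0)+\hat P(x)+g_x^\top V^\dagger\sum_tg_{x_t}\big(y_t-f_{x_t}(\hat w_0)-\hat P(x_t)\big).$$
> 5. Set $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\hat f_\ell(x)\ge\max_{\mathcal X_\ell}\hat f_\ell-2(\omega+2^{-\ell})\}$.

The clients compute only values and gradients of the model. Higher derivatives are used by the server alone.

### 4.2 Theoretical Results

Define
$$\Gamma_s=d^{\frac{s+1}{s+2}}\,\mu^{-\frac s{s+2}}\,n^{\frac2{s+2}}=\frac d\mu\Big(\frac{\mu n}{\sqrt d}\Big)^{\frac2{s+2}}.$$

**Theorem 1 (Regret and communication cost).** Suppose Assumptions 1–3 hold and $\Lambda$ is a curvature bound. For an absolute constant $C$, Fed-GO-DE satisfies
$$\mathbb ER_n\le C\iota^3\Big(d\sqrt n+\sqrt{\frac{dn}\mu}+\Gamma_s+\frac{\Lambda^2d}\mu\Big),\qquad C_n\le C\iota^2\Big(N(d+d_x)+d_x\Big(d^2+\frac{\Lambda^2d}\mu\Big)\Big).$$

**Theorem 2 (Lower bound).** There are an absolute constant $C$ and constants $c_s>0$ for which the following holds. Let $s\ge2$, $1\le G\le\sqrt d$, $\mu\le2^{-10}G^2/d$, $d\ge C\log(d/\mu)$ and $n\ge d/\mu$. There is a class satisfying Assumptions 1–3, with finite $\mathcal X$, uniform $\mathcal U$, $D=4$ and curvature bound $\sqrt d/G$, on which every algorithm has
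$$\max_{w^*\in\mathcal W}\mathbb ER_n\ge\frac{c_s}{\sqrt{\log(d/\mu)}}\,\min\Big\{n,\ (Gn)^{2/3}\Big(\frac d\mu\Big)^{1/3},\ \Gamma_s\Big\}.$$
The noise is standard Gaussian, and communication may be unlimited.

Let $R_n^*$ be the largest minimax expected regret among classes with given constants and $D=4$.

**Corollary 3 (Minimax regret).** Fix $s\ge2$. The following hold up to logarithmic factors and constants depending on $s$.

(a) If $G=1$, $\mu=2^{-10}/d$ and $n\ge2^{10}d^4$, with no restriction on curvature, then
$$R_n^*\asymp d\sqrt n+d^{\frac{2s+1}{s+2}}n^{\frac2{s+2}}.$$

(b) If $G=\sqrt d$, $\Lambda=1$, $2^{-10}/d\le\mu\le2^{-10}$ and $n\ge2^{10}d^2$, then
$$R_n^*\asymp\min\{n,\ d\sqrt n+\Gamma_s\}.$$

For $\mu\asymp1/d$ and $s>2$, we have $\Gamma_s\lesssim d\sqrt n$ exactly when
$$n\gtrsim d^{\,2+2/(s-2)}.$$
Any Hölder continuity of the Hessian thus gives the linear rate after a polynomial horizon. In regime (b), every further derivative shortens that horizon. For $s=3$, the condition $n\gtrsim d^4$ in (a) cannot be relaxed while keeping the linear rate: Theorem 2 exceeds $d\sqrt n$ by a power of $d$ whenever $d^{2+\epsilon}\le n\le d^{4-\epsilon}$.

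## 5 Proof Overview

We state the main lemmas here and derive Theorem 1 from them. Appendix B lists the standard results we use, and Appendix C contains the remaining proofs.

Put $\delta=(2nd)^{-8}$. "With high probability" means outside an event of probability $O(nd^3\delta)$. We assume $M_0\le n$, since otherwise Theorem 1 is immediate. For the analysis, we let the algorithm finish the phase or epoch in progress at time $n$.

### 5.1 Phase I. Score Batches and the Anchor

**Lemma 4.** Consider a score batch at $a$, and let $\theta=w^*-a$. Then $\|\bar z-\theta\|\le\Lambda\|\theta\|^2/2$. For every $v$ determined before the batch, with probability at least $1-\delta$,
$$|\langle v,z-\bar z\rangle|\le\frac{r\|v\|}{2\sqrt d}.$$
In particular, $\|z-\bar z\|\le r/2$ with probability at least $1-d\delta$.

**Lemma 5.** With high probability, $\|\hat w_0-w^*\|\le r$.

### 5.2 Phase II. Debiasing and Elimination

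From now on, let $\theta=w^*-\hat w_0$ and suppose $\|\theta\|\le r$. Write $v^k$ for $k$ copies of the argument $v$, and set
$$P_x(v)=\sum_{j=2}^pP_{x,j}[v^j],\qquad Q(v)=\sum_{j=2}^pQ_j[v^j].$$
Up to a term of order $s$, we have $\bar z=\theta+Q(\theta)$. The maps in (2) invert this relation.

**Lemma 6 (Series inversion).** We have $\|B_{x,k}\|\le9(6\Lambda)^{k-2}$. If $6\Lambda\|z\|\le1$, then $\psi=\sum_{k\ge1}S_k[z^k]$ converges absolutely, and
$$\|\psi\|\le\tfrac32\|z\|,\qquad\psi+Q(\psi)=z,\qquad P_x(\psi)=\sum_{k\ge2}B_{x,k}[z^k].$$

**Lemma 7 (Corrected remainder).** In epoch $\ell$, let
$$\varepsilon(x)=f_x(w^*)-f_x(\hat w_0)-g_x^\top\theta-\hat P(x).$$
With high probability,
$$\max_{x\in\mathcal X}|\varepsilon(x)|\le120r^2+2r^s,\qquad\max_{x\in\operatorname{supp}\pi_\ell}|\varepsilon(x)|\le\frac{120r^2}{\sqrt d}+2r^s.$$

Least squares multiplies only the second of these bounds by $\sqrt d$.

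**Lemma 8 (Uniform accuracy).** With high probability, $|\hat f_\ell(x)-f_x(w^*)|\le\omega+2^{-\ell}$ for all $x\in\mathcal X_\ell$.

**Cumulative regret.** At most $1+\log_4n$ epochs begin. Hence Lemmas 5 and 8 hold throughout except with probability $O(1/n)$, and the exception contributes $O(1)$ to the expected regret.

When they hold, an optimal point is never eliminated, and every point of $\mathcal X_\ell$ has gap at most $4(\omega+2^{-(\ell-1)})$. Step 3 of epoch $\ell$ makes between $m_\ell$ and $m_\ell+d^2\le2m_\ell$ evaluations. If $L$ is the last epoch begun, these steps cost at most
$$4n\omega+\sum_{\ell\le L}16\,m_\ell2^{-\ell}=4n\omega+O(d^2\iota\,2^L).$$
For $L\ge2$ we have $m_{L-1}\le n$, so the last term is $O(d\sqrt{n\iota})$. For $L=1$ their cost is at most $2\min\{n,2m_1\}=O(d\sqrt{n\iota})$.

All other evaluations belong to the initial sample or to one of $O(\iota^2)$ score batches. They cost $O(\iota^3d/(\mu r^2))$. The definition of $r$ gives
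$$n\omega\le\frac{600\,d}{\mu r^2},\qquad\frac d{\mu r^2}=\max\Big\{\frac{36^2\Lambda^2d}\mu,\ \sqrt{\frac{dn}\mu},\ \Gamma_s\Big\}.$$
This proves the regret bound.

**Communication cost.** The initial sample costs $M_0(d_x+1)$ numbers, and each score batch costs $O(Nd)$. In step 3 of Phase II, the server lists the required evaluations, sorted by point. It gives each client a consecutive piece of the list whose length is that client's number of turns. This creates at most $N+d^2$ client–point pairs. Each pair costs $d_x+2$ numbers: a point, a count and a sum. Adding these costs proves Theorem 1. ∎

### 5.3 Lower Bound

The hard class has many *needle* actions, of which one is good, and costly *probe* actions, which enforce Assumption 3. The parameter is $w=(u,v)$. The needles depend linearly on $u$ through nearly orthogonal vectors, so a reward $\Delta$ at the good needle leaks about $\Delta/\sqrt d$ to the others. Bumps of radius $r$ in $v$ cancel this leak, which smoothness permits when $\Delta\lesssim\sqrt d\,r^s$. We place the bump centers on a coset code, so that fewer than about $d/(\mu r^2)$ probes reveal almost nothing about the good needle.

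## 6 Conclusions and Future Work

For well-conditioned classes, the gap between non-linear and linear bandit optimization is governed by smoothness in the parameter. It is a factor $d^{1/4}$ with two derivatives, and it disappears with three once $n\gtrsim d^4$. One shared anchor suffices in both cases.

Our bounds do not match everywhere. For $s>2$ and $\mu\ll1/d$, we do not know the optimal coefficient of $\sqrt n$. For $G=1$, horizons below $d^4$ are only partly determined. The guarantees concern regret and communication: the server must still solve a non-convex regression, compute expectations under $\mathcal U$, and optimize over $\mathcal X$.

## Appendix A. Notation Table

| Symbol | Meaning |
|---|---|
| $n=NT$ | total number of evaluations |
| $d,\ d_x$ | parameter and action dimensions |
| $s,\ p$ | smoothness and its integer part |
| $G,\ \mu,\ \Lambda$ | gradient bound, growth constant, curvature bound |
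| $\hat w_0,\ r,\ g_x$ | anchor, its accuracy, gradient at the anchor |
| $z,\ \bar z$ | output of a score batch and its mean |
| $\hat P,\ \varepsilon$ | correction and corrected remainder |
| $\iota,\ \delta$ | $\log(2ndD)$ and $(2nd)^{-8}$ |

## Appendix B. Auxiliary Lemmas

**Lemma B.1 (Kiefer–Wolfowitz; Lattimore and Szepesvári, 2020, Theorem 21.1, applied in the span).** Every non-empty compact $\mathcal G\subset\mathbb R^d$ carries a distribution $\pi$ on at most $d^2$ points with the following property. The matrix $V_\pi=\mathbb E_\pi[gg^\top]$ has range $\operatorname{span}\mathcal G$, and $g^\top V_\pi^\dagger g\le d$ for all $g\in\mathcal G$.

**Lemma B.2 (Bernstein; Boucheron et al., 2013, Theorem 2.10).** Let $X_1,\dots,X_M$ be i.i.d. with $\mathbb E|X_1|^k\le\frac{k!}2\nu A^{k-2}$ for all integers $k\ge2$. With probability at least $1-2e^{-t}$, their average is within $\sqrt{2\nu t/M}+At/M$ of its mean.

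**Lemma B.3 (Lattimore and Szepesvári, 2020, Theorem 24.1).** In the linear bandit with actions $[-1,1]^d$ and standard Gaussian noise, every algorithm has expected regret at least $e^{-2}d\sqrt n/8$ for some parameter in $\{\pm n^{-1/2}\}^d$.

**Lemma B.4 (Coset code).** For $b\ge100$, there are $2^{\lfloor b/5\rfloor}$ disjoint non-empty sets $\mathcal C_i\subset\{\pm1\}^b$ such that:

1. distinct words of $\bigcup_i\mathcal C_i$ differ in more than $b/16$ coordinates;
2. for a uniform word of any $\mathcal C_i$, every set of at most $b/16$ coordinates consists of independent uniform signs.

*Proof.* This is the usual Gilbert–Varshamov argument. Draw uniform matrices $H_0,H_1$ over $\mathbb F_2$ with $b$ rows and with $\lceil2b/5\rceil$ and $\lfloor b/5\rfloor$ columns, respectively. At most $2^{0.34b}$ vectors have weight at most $b/16$.

The probability that $[H_0\ H_1]$ maps some non-zero vector to such a vector is at most $2^{0.6b+1-0.66b}$. The probability that some non-zero such vector $y$ has $y^\top H_0=0$ is at most $2^{0.34b-0.4b}$. The sum is less than one, so we can fix matrices for which neither happens.

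Take the cosets $H_1i+\operatorname{range}(H_0)$, written as signs. The first property gives disjointness and item 1. The second says that any set of at most $b/16$ rows of $H_0$ is linearly independent, which gives item 2. ∎

## Appendix C. Complete Proofs

### C.1 Proof of Lemma 4

For a unit vector $v$, put $\phi(x)=v^\top\Sigma_a^{-1}\nabla f_x(a)$. By (1),
$$\|\phi\|_{\mathcal U}^2=v^\top\Sigma_a^{-1}v\le1/\mu,\qquad|\phi|\le G/\mu\le\sqrt d/\mu.$$
Cauchy–Schwarz and the definition of $\Sigma_a$ give
$$\|\Pi_ah\|\le\mu^{-1/2}\|h\|_{\mathcal U},\qquad\Pi_a\big(\nabla f_\cdot(a)^\top\theta\big)=\theta.\tag{4}$$
By Taylor's formula with integral remainder and Minkowski's inequality,
$$\|f_\cdot(w^*)-f_\cdot(a)-\nabla f_\cdot(a)^\top\theta\|_{\mathcal U}\le\Lambda\sqrt\mu\,\|\theta\|^2/2.$$
Together with (4), this proves the first claim.

The quantity $\langle v,z\rangle$ is an average of $M$ independent copies of $X=\phi(x)(y-f_x(a))$. Given $x$, the second factor is a number in $[-2,2]$ plus sub-Gaussian noise. Hence
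$$\mathbb E|X|^k\le k!\,C^k\mu^{-1}(\sqrt d/\mu)^{k-2}.$$
By Lemma B.2, with probability at least $1-\delta$,
$$|\langle v,z-\bar z\rangle|\le C'\Big(\sqrt{\frac\iota{\mu M}}+\frac{\sqrt d\,\iota}{\mu M}\Big)\le\frac r{2\sqrt d}$$
when $C_0$ is large. Applying this to the coordinate vectors gives the norm bound. ∎

### C.2 Proof of Lemma 5

Let $\mathcal N$ be the net, so that $\log|\mathcal N|=O(d\iota)$. For $w\in\mathcal N$, put $h=f_x(w)-f_x(w^*)$, $L(w)=\mathbb E_{\mathcal U}h^2$, and
$$Z(w)=(y-f_x(w))^2-(y-f_x(w^*))^2=h^2-2\eta h.$$
Since $h^2\le4$,
$$\mathbb E[e^{-Z/4}\mid x]\le e^{-h^2/8}\le1-h^2/16,\qquad\mathbb E[e^{Z/4}\mid x]\le e^{3h^2/8}\le1+h^2.$$
Let $w^\circ$ be a net point nearest to $w^*$. Then $M_0L(w^\circ)\le n(G/(nd))^2\le1$. By Markov's inequality and a union bound, with probability at least $1-2\delta$,
$$\tfrac14\sum_tZ_t(w)\ge\frac{M_0L(w)}{16}-\log\frac{|\mathcal N|}\delta\quad\text{for all }w\in\mathcal N,\qquad\tfrac14\sum_tZ_t(w^\circ)\le1+\log\frac1\delta.$$
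The least squares fit therefore has $L(a)\le Cd\iota/M_0\le\mu r_0^2$. As $r_0<1$, Assumption 3 gives $\|a-w^*\|\le r_0$.

Suppose the current error is $e\le r_0$. Projection onto $\mathcal W$ does not increase the distance to $w^*$. By Lemma 4, the next error is at most
$$\frac r2+\frac{\Lambda e^2}2\le\frac r2+\frac e{72}\le\max\{r,e/2\}.$$
After $\lceil\log_2(r_0/r)\rceil$ updates it is at most $r$. Since $r\ge\min\{r_0,n^{-1/4}\}$, there are $O(\log(2n))$ updates, and a union bound finishes the proof. ∎

### C.3 Proof of Lemma 6

Assumption 2, the curvature bound and (4) give $\|P_{x,j}\|\le1/j!$ and $\|Q_j\|\le\Lambda/j!$. Define
$$t_1=1,\qquad t_k=\sum_{j\ge2}\ \sum_{k_1+\dots+k_j=k}t_{k_1}\cdots t_{k_j}\quad(k\ge2).$$
Since $\Lambda\ge1$, induction in (2) gives $\|S_k\|\le t_k\Lambda^{k-1}$ and $\|B_{x,k}\|\le t_k\Lambda^{k-2}$.

The partial sums $U_K=\sum_{k\le K}t_k6^{-k}$ satisfy $U_K\le\frac16+\sum_{j\ge2}U_{K-1}^j$. Because $\frac16+\sum_{j\ge2}4^{-j}=\frac14$, induction gives $U_K\le\frac14$ for all $K$. In particular $t_k\le6^k/4$, which proves the bound on $B_{x,k}$.

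For $6\Lambda\|z\|\le1$,
$$\sum_k\|S_k[z^k]\|\le\|z\|\sum_kt_k6^{-(k-1)}\le\tfrac32\|z\|.$$
We may therefore expand $Q(\psi)$ and $P_x(\psi)$ by multilinearity and group the terms by degree. By (2), the results are $-\sum_{k\ge2}S_k[z^k]=z-\psi$ and $\sum_{k\ge2}B_{x,k}[z^k]$. ∎

### C.4 Proof of Lemma 7

Condition on the history before step 2 of the epoch. This fixes $\pi_\ell$. Recall that $\Lambda r\le1/36$.

**Step 1: Bias.** Write
$$f_x(w^*)=f_x(\hat w_0)+g_x^\top\theta+P_x(\theta)+E(x).$$
The integral form of Taylor's remainder and $2/p!\le1$ give $|E(x)|\le r^s$ and $\|E\|_{\mathcal U}\le\Lambda\sqrt\mu\,r^s$. By (4),
$$\|\bar z-\theta-Q(\theta)\|\le\Lambda r^s.$$
Lemma 4 gives $\|\bar z\|\le2r$. Applying Lemma 6 to $\bar z$ yields $\psi$ with $\|\psi\|\le3r$ and $\psi+Q(\psi)=\bar z$.

On the ball of radius $3r$, the function $P_x$ has Lipschitz constant at most $e^{3r}-1\le6r$. Likewise, $Q$ has Lipschitz constant at most $6\Lambda r\le1/6$. Consequently,
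$$\|\psi-\theta\|\le\tfrac65\Lambda r^s,\qquad|P_x(\psi)-P_x(\theta)|\le r^s.$$
Let $\bar P(x)=\sum_{k=2}^JB_{x,k}[\bar z^k]$. By Lemma 6,
$$|P_x(\psi)-\bar P(x)|\le36r^2\sum_{k>J}(12\Lambda r)^{k-2}\le36r^2\,2^{-(J-2)}\le36r^2/d.$$
Combining these bounds gives, for every $x$,
$$|\varepsilon(x)|\le2r^s+36r^2/d+|\hat P(x)-\bar P(x)|.\tag{5}$$

**Step 2: Fluctuation.** Replacing the arguments one at a time gives
$$\hat P(x)-\bar P(x)=\sum_{i=1}^J\langle v_{x,i},z_i-\bar z\rangle,\qquad v_{x,i}=\sum_{k=\max\{i,2\}}^JB_{x,k}[z_1,\dots,z_{i-1},\,\cdot\,,\bar z^{\,k-i}].$$
The vector $v_{x,i}$ is determined before batch $i$. Apply Lemma 4 in each batch to the $d$ coordinate vectors and to the at most $d^2$ vectors $v_{x,i}$ with $x\in\operatorname{supp}\pi_\ell$. All these bounds hold except with probability $J(d+d^2)\delta$.

On that event, $\|z_i-\bar z\|\le r/2$ and $\|z_i\|\le3r$ for all $i$. Hence, for every $x\in\mathcal X$,
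$$\sum_i\|v_{x,i}\|\le\sum_{k\ge2}9k\,(6\Lambda)^{k-2}(3r)^{k-1}\le27r\sum_{k\ge2}k\,2^{-(k-2)}=162r.$$
Thus $|\hat P-\bar P|\le81r^2$ on $\mathcal X$, and $|\hat P-\bar P|\le81r^2/\sqrt d$ on $\operatorname{supp}\pi_\ell$. Substituting in (5) proves the lemma. ∎

### C.5 Proof of Lemma 8

For $x\in\mathcal X_\ell$, Lemma B.1 gives $g_x\in\operatorname{range}V$ and $g_x^\top V^\dagger g_x\le d/m_\ell$. Therefore
$$\hat f_\ell(x)-f_x(w^*)=-\varepsilon(x)+g_x^\top V^\dagger\sum_tg_{x_t}\varepsilon(x_t)+g_x^\top V^\dagger\sum_tg_{x_t}\eta_t.$$
The matrix with columns $(V^\dagger)^{1/2}g_{x_t}$ has norm at most one and has at most $2m_\ell$ columns. So the middle term has absolute value at most
$$\sqrt{\frac d{m_\ell}}\,\Big(\sum_t\varepsilon(x_t)^2\Big)^{1/2}\le\sqrt{2d}\,\max_{\operatorname{supp}\pi_\ell}|\varepsilon|.$$
By Lemma 7, the first two terms together are at most $290r^2+5\sqrt d\,r^s\le\omega$ in absolute value.

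Each coordinate of $(V^\dagger)^{1/2}\sum_tg_{x_t}\eta_t$ is $1$-sub-Gaussian. Except with probability $d\delta$, the last term is therefore at most $d\sqrt{2\log(2/\delta)/m_\ell}\le2^{-\ell}$ in absolute value, simultaneously for all $x\in\mathcal X_\ell$. ∎

### C.6 Proof of Theorem 2

Let $\underline R$ be the minimum in the theorem. In this proof, set $r=\sqrt{d/(\mu\underline R)}$. Since $n\ge d/\mu$, each term of that minimum is at least $d/\mu$, so $r\le1$. Solving each of the three defining inequalities for $\underline R$ shows that
$$n\min\{1,\ Gr,\ \sqrt d\,r^s\}=\underline R=\frac d{\mu r^2}.\tag{6}$$

**Step 1: Directions and bumps.** Put $b=\lfloor d/2\rfloor$, $K=\lceil16(d/\mu)^2\rceil$ and $\beta=\sqrt{5\log K/b}$. By Hoeffding's inequality and a union bound, there are $\alpha_1,\dots,\alpha_K\in\{\pm b^{-1/2}\}^b$ with $|\langle\alpha_i,\alpha_j\rangle|\le\beta$ for $i\ne j$. If $d$ is odd, append a zero to each of them.

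The condition on $d$ lets us take sets $\mathcal C_1,\dots,\mathcal C_K$ from Lemma B.4. For a word $\sigma\in\mathcal C_i$, write $i(\sigma)=i$ and $v_\sigma=r\sigma/\sqrt b$. Distinct points $v_\sigma$ are more than $r/2$ apart.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ and $\varphi=0$ on $[1/25,\infty)$. Set $\chi_\sigma(v)=\varphi(\|v-v_\sigma\|^2/r^2)$. These bumps have disjoint supports. On the unit ball, the first two derivatives of $\|v\|^2$ have norm at most $2$, and the others vanish. The chain rule therefore gives
$$\|\nabla^j\chi_\sigma\|\le A_sr^{-j}\qquad(j\le p+1),$$
where $A_s\ge1$ does not depend on $d$.

Let $F=\sum_\sigma c_\sigma\chi_\sigma$ have scalar or vector coefficients of norm at most $A$. Using $r\le1$ and $\min\{2,t\}\le2t^{s-p}$, we obtain
$$\|\nabla^jF\|\le A_sAr^{-j}\le A_sAr^{-s}\quad(j\le p),\qquad\|\nabla^pF(v)-\nabla^pF(v')\|\le2A_sAr^{-s}\|v-v'\|^{s-p}.\tag{7}$$

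**Step 2: The class.** Set
$$\rho=\frac1{4A_s}\min\Big\{r,\ \frac1G,\ \frac{r^s}{G\beta}\Big\},\qquad\lambda=\sqrt{8\mu d},\qquad\mathcal W=\Big[-\frac\rho{\sqrt b},\frac\rho{\sqrt b}\Big]^{d-b}\times\Big[-\frac r{\sqrt b},\frac r{\sqrt b}\Big]^b.$$
Since $d\le3b$, the diameter of $\mathcal W$ is at most $4$. For $w=(u,v)$, define
$$h(v)=\rho\sum_\sigma\alpha_{i(\sigma)}\chi_\sigma(v),\qquad\Xi(w)=(u-h(v),\,v).$$
There are $K$ needles and $d$ probes:
$$f^{\rm needle}_j(w)=\frac G2\Big(\langle\alpha_j,u\rangle-\rho\sum_{\sigma:\,i(\sigma)\ne j}\langle\alpha_j,\alpha_{i(\sigma)}\rangle\chi_\sigma(v)\Big),\qquad f^{\rm probe}_k(w)=-\frac12+\lambda\,\Xi_k(w).$$
Include equally many copies of each probe in $\mathcal X$, enough that the needles have uniform mass at most $\mu/2$. Below we identify the copies of a probe.

*Assumption 2.* We have $\lambda\le G/8$ and $\lambda/\sqrt b\le5\sqrt\mu\le1/4$. Also $|\Xi_k|\le1/\sqrt b$ on $\mathcal W$, so probe values lie in $[-3/4,-1/4]$. Needle values are at most $G\rho\le1/4$ in absolute value.

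The bump coefficients of a needle are at most $G\rho\beta/2$. Those of a probe are at most $\lambda\rho/\sqrt b\le G\rho\beta$. Both are at most $r^s/(4A_s)$, so (7) gives the bounds on higher derivatives. It also bounds every gradient by $G/2+1/4\le G$.

*Assumption 3.* By (7), $h$ has Lipschitz constant at most $A_s\rho/r\le1/2$. Hence $\|\Xi(w)-\Xi(w')\|\ge\|w-w'\|/2$. The probes have mass at least $1/2$, so
$$\|f_\cdot(w)-f_\cdot(w')\|^2_{\mathcal U}\ge\frac{\lambda^2}{8d}\|w-w'\|^2=\mu\|w-w'\|^2.$$

*Curvature.* Apply (7) to the vector-valued function $h$. For $2\le j\le p$, the probes contribute at most
$$\frac{\lambda^2}d\,(A_s\rho r^{-s})^2\le\frac\mu{2G^2\beta^2}\le\frac{\mu d}{2G^2}$$
to $\|\nabla^jf_\cdot(w)[v_1,\dots,v_j]\|_{\mathcal U}^2$. The needles contribute at most $\mu/2\le\mu d/(2G^2)$. The same computation applies to the Hölder differences. Thus $\sqrt d/G$ is a curvature bound.

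**Step 3: The prior.** Draw $i$ uniformly from $\{1,\dots,K\}$ and $\sigma$ uniformly from $\mathcal C_i$. Let $w^*=(\rho\alpha_i,v_\sigma)\in\mathcal W$. Needle $i$ then has mean $\Delta=G\rho/2$, and every other needle has mean zero.

Since $\Xi(w^*)=(0,v_\sigma)$, the first $d-b$ probes have mean $-1/2$. The other $b$ probes have means $-1/2+\gamma\sigma_k$, where $\gamma=\lambda r/\sqrt b\le5\sqrt\mu\,r$. By (6), for some $c_s'>0$,
$$\frac{c_s'\,\underline R}{\sqrt{\log K}}\le n\Delta\le\underline R,\qquad n\Delta^2\le\frac{\Gamma_s^2}n\le\Big(\frac d\mu\Big)^2\le\frac K{16},\qquad\frac b{\gamma^2}\ge\frac{\underline R}{75}.\tag{8}$$

**Step 4: Generating observations from few signs.** Let $q=\lfloor2^{-16}/\gamma^2\rfloor$. Let $\nu_\pm$ be the law of the first $q$ observations of probe $k$ when $\sigma_k=\pm1$. By Pinsker's inequality, their total variation distance $\kappa$ is at most $\gamma\sqrt q\le2^{-8}$. We can write $\nu_\pm=(1-\kappa)\nu_0+\kappa\nu'_\pm$ for probability measures $\nu_0,\nu'_\pm$.

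Generate the observations as follows. Mark each of the $b$ probes independently with probability $\kappa$.

- For a marked probe, *read* $\sigma_k$ at its first evaluation and draw its first $q$ observations from $\nu'_{\sigma_k}$.
- For an unmarked probe, draw its first $q$ observations from $\nu_0$, and read $\sigma_k$ only at evaluation $q+1$.

Later observations are drawn from their true law. This reproduces the law of the interaction. Stop the run just before any evaluation that would bring the number of signs read above $b/16$.

By Lemma B.4, given $i$, each sign read in the stopped run is uniform and independent of the past. Let $\mathbb P_i$ be the law of the stopped run given $i$, including the marks and the signs read. Let $\mathbb P_0$ be the corresponding law when all signs are independent and uniform and every needle has mean zero. These two processes differ only in the observations of needle $i$.

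Let $n_i$ be the number of evaluations of needle $i$ in the stopped run. The chain rule and (8) give
$$\frac1K\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)=\frac{\Delta^2}{2K}\sum_i\mathbb E_0n_i\le\frac1{32}.$$
At most two needles can have $n_i\ge n/2$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathbb P_i(n_i\ge n/2)\le\frac2K+\frac18\le\frac14.$$

**Step 5: Regret.** By Markov's inequality, more than $b/32$ probes are marked with probability at most $1/8$. So with probability at least $5/8$, at most $b/32$ probes are marked and $n_i<n/2$. On this event there are two cases.

If the run is not stopped, at least $n/2$ evaluations have gap at least $\Delta$.

If it is stopped, then in the full run more than $b/32$ unmarked probes are each evaluated at least $q+1\ge2^{-16}/\gamma^2$ times. Each such evaluation has gap at least $1/4$.

The expected regret under the prior is therefore at least
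$$\frac58\min\Big\{\frac{n\Delta}2,\ \frac{2^{-23}\,b}{\gamma^2}\Big\}.$$
The theorem follows from (8) and $\log K=O(\log(d/\mu))$. ∎

### C.7 Proof of Corollary 3

**Upper bounds.** In both parts, $\sqrt{dn/\mu}=O(d\sqrt n)$. In (a), take $\Lambda=\mu^{-1/2}$, so that $\Lambda^2d/\mu=O(d^3)=O(d\sqrt n)$. In (b), $\Lambda^2d/\mu=O(d^2)=O(d\sqrt n)$. Apply Theorem 1 and $R_n\le2n$.

**Lower bounds.** Consider $f_x(w)=\langle x,w\rangle$ with $\mathcal X=\{\pm G/\sqrt d\}^d$ and $\mathcal W=[-\sqrt{d/n}/G,\sqrt{d/n}/G]^d$. Since $n\ge d^2$, this class satisfies all the assumptions with $\Lambda=1$. Restricting actions to the vertices of the cube does not change the optimal reward. After rescaling, Lemma B.3 therefore gives $R_n^*=\Omega(d\sqrt n)$.

This settles the case in which $d$ is below an absolute constant, since then $\Gamma_s=O(\sqrt n)$. For larger $d$, Theorem 2 applies.

In (a), $n\ge2^{10}d^4$ gives
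$$\Gamma_s\le\Gamma_2\lesssim d^{5/4}\sqrt n\le(dn)^{2/3}\le n,$$
so the minimum in Theorem 2 has order $\Gamma_s$.

In (b), the hard class has curvature bound $\sqrt d/G=1$. The middle term of the minimum equals $(d/\mu)(\mu n/\sqrt d)^{2/3}\ge\Gamma_s$, so the minimum is $\min\{n,\Gamma_s\}$.

Taking the larger of the two lower bounds proves both parts. ∎
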